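# Stochastic Primal-Dual Splitting with Variance Reduction: The Stepsize Threshold When Epoch Sums May Increase

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variance-reduced primal-dual method of Nguyen, Vũ and Papadimitriou is known to converge when the sums of its stepsizes over consecutive epochs do not increase. We determine, up to absolute constants, the cost of relaxing this condition. Suppose that epochs have length $m$ and that the sums may grow by a factor $\rho\in[1,+\infty]$. Suppose also that the stepsizes are bounded away from zero, change by at most a factor two per iteration, and are at most $1/(4\|K\|)$, where $K$ is the coupling operator. Then the largest stepsize bound that guarantees weak almost sure convergence for all problems with $L$-smooth sampled terms has order $\max\{1/\rho,m^{-1/2}\}/L$. For the lower bound we construct a periodic schedule and an infinite-dimensional problem on which the iterates are almost surely unbounded. The same threshold, with $\rho=m/b$, holds for constant stepsizes when the snapshot averages the last $b$ iterates.

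**Keywords:** Variance reduction, Saddle point problem, Stepsize threshold, Almost sure divergence, Convex interpolation.

**Mathematics Subject Classifications (2010):** 49M29, 65K10, 90C15, 90C25.

## 1 Introduction

We study the stepsizes that a variance-reduced method can use on the following problem.

**Problem 1.1** Let $\mathcal H,\mathcal G$ be separable real Hilbert spaces and let $K\colon\mathcal H\to\mathcal G$ be bounded and linear. Let $f$ on $\mathcal H$ and $g$ on $\mathcal G$ be proper, lower semicontinuous and convex. Find a saddle point of
$$G(x,v)=h(x)+f(x)+\langle Kx\mid v\rangle-g^\star(v)-\ell(v).$$

**Assumption 1.2**

(i) The set $\mathcal S$ of saddle points is nonempty.

(ii) We have $h=\frac1n\sum_ih_i$ and $\ell=\frac1{n'}\sum_j\ell_j$, where $h_i$ and $\ell_j$ are convex with $\mu_i$- and $\nu_j$-Lipschitz gradients. They are sampled with positive probabilities $q_i$ and $q'_j$. We set $L=\max_{i,j}\{\mu_i/(nq_i),\nu_j/(n'q'_j)\}$.

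Nguyen, Vũ and Papadimitriou [9] solve Problem 1.1 by a reflected splitting method with stepsizes $\gamma_k\le\gamma$. After each epoch of $m$ iterations, full gradients are computed at a snapshot, which is the stepsize-weighted average of the epoch. Let $T_s$ be the sum of the stepsizes in epoch $s$. Theorem 3.8 of [9] gives weak almost sure convergence under bounds on $\gamma$ that do not involve $m$, provided that
$$(\forall s\in\mathbb N)\quad T_{s+1}\le T_s.\tag{1.1}$$
This is condition (3.19) in [9]. It excludes schedules that only lower a safe constant stepsize from time to time, such as the following.

**Example 1.3** Let $\tau\in\,]0,1]$. Use the stepsize $\gamma$ in all epochs $s\not\equiv4\pmod 5$. In the other epochs, use
$$\gamma_{sm+j}=\gamma\max\{\tau,\,2^{-j},\,2^{-(m-1-j)}\},\qquad 0\le j<m.$$
Consecutive stepsizes differ by at most a factor two. The reduced epochs have $\tau m\le T_s/\gamma\le\tau m+4$, so that $T_{s+1}\le T_s/\tau$ for all $s$.

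**Challenges.** If $T_{s+1}\le\rho T_s$, Jensen's inequality extends the analysis of [9] to stepsizes of order $1/(\rho L)$. This loss is real only if the dynamics can collect the noise of a long epoch and concentrate it in the next short one, over and over. The problem data do not depend on the iteration counter, and the underlying operator is monotone. A counterexample must therefore recover the timing of the epochs from the noise itself. In the other direction, Jensen's inequality gives nothing when $\rho=+\infty$.

**Main objective.** We seek the order of the largest admissible value of $\gamma L$ as a function of $\rho$ and $m$.

**Contribution.** Set
$$\tau=\max\{1/\rho,\ m^{-1/2}\}.\tag{1.2}$$

(i) For small $\tau$, the method of [9] with the schedule of Example 1.3 can be almost surely unbounded with $\gamma L=O(\tau)$ (Theorem 3.7). The example is infinite-dimensional, its $n$ is large depending on $m$, and it meets every hypothesis of [9, Theorem 3.8] except (1.1). Hence (1.1) cannot be removed by lowering the absolute constants in that theorem.

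(ii) The method converges when $\gamma L\le c_0\tau$, for every schedule that satisfies Assumption 3.2 (Theorem 3.6). In particular, (1.1) can be dropped when $\gamma L\le c_0m^{-1/2}$, and this order is optimal.

(iii) Both results also hold, with $\rho=m/b$, for constant stepsizes and snapshots that average the last $b$ iterates.

**Structure.** Section 2 collects the tools. Section 3 states the algorithm, proves convergence, and constructs the counterexample.

## 2 Preliminaries

We write $\mathsf x=(x,v)$ and set
$$F=f\oplus g^\star,\qquad H=h\oplus\ell,\qquad S(x,v)=(K^*v,-Kx).$$
The operator $\mathsf A=\partial F+\nabla H+S$ is maximally monotone, and its set of zeros is $\mathcal S$. The gradient $\nabla H$ is $L$-Lipschitz. Let $D_{\mathsf p}(\mathsf x)=H(\mathsf x)-H(\mathsf p)-\langle\nabla H(\mathsf p)\mid\mathsf x-\mathsf p\rangle$. Convexity and the descent lemma give the standard inequalities
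$$\|\nabla H(\mathsf x)-\nabla H(\mathsf p)\|^2\le2LD_{\mathsf p}(\mathsf x),\tag{2.1}$$
$$D_{\mathsf p}(\mathsf x)\le\langle\nabla H(\mathsf y)-\nabla H(\mathsf p)\mid\mathsf x-\mathsf p\rangle+\tfrac L2\|\mathsf x-\mathsf y\|^2,\tag{2.2}$$
$$D_{\mathsf p}(\mathsf x)\le2D_{\mathsf p}(\mathsf y)+L\|\mathsf x-\mathsf y\|^2.\tag{2.3}$$
The letters $c,C$ and the symbol $O(\cdot)$ stand for absolute constants, which may change from line to line.

**Lemma 2.1** ([10]) *Let $(U_k)$ and $(\zeta_k)$ be nonnegative sequences adapted to a filtration $(\mathcal F_k)$. If $\mathsf E[U_{k+1}|\mathcal F_k]\le U_k+\zeta_k$ and $\sum_k\zeta_k<+\infty$ a.s., then $(U_k)$ converges a.s.*

**Lemma 2.2** (see [4, Proposition 2.3] and [9, Lemma 2.6]) *Let $\mathcal S$ be a nonempty closed subset of a separable Hilbert space, and let $(\mathsf x_k)$ be a random sequence. Suppose that $(\|\mathsf x_k-\mathsf x\|)$ converges a.s. for each $\mathsf x\in\mathcal S$, and that a.s. all weak sequential cluster points lie in $\mathcal S$. Then $(\mathsf x_k)$ converges weakly a.s. to an $\mathcal S$-valued random vector.*

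The next lemma is a form of convex interpolation; see [13].

**Lemma 2.3** *Let $Q$ be a continuous positive definite quadratic form on a Hilbert space. Let $(x_p,\varrho_p)_p$ be a family that contains $(0,0)$ and satisfies*
$$(\forall p,p')\quad\langle\varrho_p\mid x_{p'}-x_p\rangle\le\tfrac12Q(x_{p'}-x_p).\tag{2.4}$$
*Then there is a lower semicontinuous function $\varphi\ge0$ such that $\varphi(0)=0$, $\varphi-Q/2$ is convex, and $\nabla Q(x_p)+\varrho_p\in\partial\varphi(x_p)$ for all $p$.*

*Proof.* The function $x\mapsto\frac12Q(x)-\frac12Q(x-x_p)+\langle\varrho_p\mid x-x_p\rangle$ is affine, with gradient $\frac12\nabla Q(x_p)+\varrho_p$. By (2.4), its value at $x_{p'}$ is at most $\frac12Q(x_{p'})$, with equality when $p'=p$. Let $\varphi$ be $Q/2$ plus the supremum of these affine functions. □

## 3 Algorithm and stepsize thresholds

### 3.1 The algorithm

We number the iterations consecutively, so that iteration $k$ belongs to epoch $s(k)=\lfloor k/m\rfloor$.

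**Algorithm 3.1** Let $\gamma_k>0$, $\gamma_{-1}=\gamma_0$ and $\theta_k=\gamma_{k-1}/\gamma_k$. Let $(w_k)$ be deterministic nonnegative weights that sum to one over each epoch. Start from $\mathsf x_{-1}=\mathsf x_0=\bar{\mathsf x}_0$. At iteration $k$, draw $i_k$ and $j_k$ independently of each other and of the past, and set
$$\begin{cases}\mathsf B_k\colon(x,v)\mapsto\big(\nabla h_{i_k}(x)/(nq_{i_k}),\ \nabla\ell_{j_k}(v)/(n'q'_{j_k})\big)\\ \mathsf y_k=\mathsf x_k+\theta_k(\mathsf x_k-\mathsf x_{k-1})\\ \mathsf g_k=\mathsf B_k\mathsf y_k-\mathsf B_k\bar{\mathsf x}_{s(k)}+\nabla H(\bar{\mathsf x}_{s(k)})\\ \mathsf x_{k+1}=\operatorname{prox}_{\gamma_kF}(\mathsf x_k-\gamma_k\mathsf g_k-\gamma_kS\mathsf y_k).\end{cases}$$
At the end of epoch $s$, set $\bar{\mathsf x}_{s+1}=\sum_{s(k)=s}w_k\mathsf x_{k+1}$.

The method of [9, Theorem 3.8] is the case $w_k=\gamma_k/T_{s(k)}$.

**Assumption 3.2**

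(i) We have $0<\inf_k\gamma_k\le\sup_k\gamma_k\le\gamma$, $\ \theta_k\in[1/2,2]$ and $\gamma\|K\|\le1/4$.

(ii) We have $w_k\le\rho\gamma_k/T_{s(k)+1}$ for all $k$, where $\rho\in[1,+\infty]$.

For the weights of [9], condition (ii) reads $T_{s+1}\le\rho T_s$. For constant stepsizes and the uniform average of the last $b$ iterates, it holds with $\rho=m/b$.

Multiplying $f,g^\star,h_i,\ell_j,K$ by $\gamma$ and dividing the stepsizes by $\gamma$ leaves the iterates unchanged. **In all lemmas and proofs below we take $\gamma=1$.**

**Related work.** The estimator $\mathsf g_k$ comes from [7, 14]. Averaged snapshots combined with a last-iterate start appear in [11], and epochs of doubling length in [3]. The treatment of the skew term in Lemma 3.3 follows [8, 9]. The use of convex interpolation to turn a prescribed trajectory into a counterexample is familiar for deterministic methods [5, 13]. Here it is applied to a whole family of random trajectories.

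### 3.2 Convergence results

Let $\mathsf E_k$ denote expectation given the indices drawn before iteration $k$. Fix $\mathsf x^\star\in\mathcal S$ and set
$$D=D_{\mathsf x^\star},\quad\Delta_k=\mathsf x_k-\mathsf x_{k-1},\quad\mathsf n_k=\mathsf g_k-\nabla H(\mathsf y_k),\quad R_k=\gamma_{k-1}D(\mathsf x_k)+\tfrac18\|\Delta_k\|^2.$$
We first compare the iterates with a proximal point trajectory.

**Lemma 3.3** *Suppose that Assumptions 1.2 and 3.2(i) hold. Let $\mathsf p_{k_0}$ be determined by the indices drawn before iteration $k_0$, and let $\mathsf p_{k+1}=(\mathrm{Id}+\gamma_k\mathsf A)^{-1}\mathsf p_k$. Set $\mathsf d_k=\mathsf x_k-\mathsf p_k$ and $P_k=\|\mathsf d_k\|^2-2\gamma_{k-1}\langle S\Delta_k\mid\mathsf d_k\rangle$. For $k\ge k_0$, we have $P_k\ge\frac34\|\mathsf d_k\|^2-\frac14\|\Delta_k\|^2$ and*
$$\begin{aligned}&\mathsf E_k\big[P_{k+1}+\tfrac58\|\mathsf d_{k+1}-\mathsf d_k\|^2+2\gamma_kD_{\mathsf p_{k+1}}(\mathsf x_{k+1})\big]\\&\qquad\le P_k+(\tfrac14+8L)\|\Delta_k\|^2+2L\,\mathsf E_k\|\Delta_{k+1}\|^2+8\gamma_k^2\mathsf E_k\|\mathsf n_k\|^2.\end{aligned}\tag{3.1}$$

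*Proof.* The first claim follows from $\|S\|\le1/4$. Put $\mathsf u=\mathsf d_{k+1}-\mathsf d_k$. Since $\partial F$ is monotone and $S$ is skew,
$$\big\langle\mathsf u+\gamma_k(\mathsf g_k-\nabla H(\mathsf p_{k+1}))+\gamma_kS(\mathsf y_k-\mathsf x_{k+1})\,\big|\,\mathsf d_{k+1}\big\rangle\le0.$$
We have $\gamma_k(\mathsf y_k-\mathsf x_{k+1})=\gamma_{k-1}\Delta_k-\gamma_k\Delta_{k+1}$. Hence (2.2) yields
$$\begin{aligned}&P_{k+1}-P_k+\|\mathsf u\|^2+2\gamma_kD_{\mathsf p_{k+1}}(\mathsf x_{k+1})\\&\qquad\le L\|\mathsf x_{k+1}-\mathsf y_k\|^2-2\gamma_{k-1}\langle S\Delta_k\mid\mathsf u\rangle-2\gamma_k\langle\mathsf n_k\mid\mathsf u\rangle-2\gamma_k\langle\mathsf n_k\mid\mathsf d_k\rangle.\end{aligned}$$
The first three terms on the right are at most $2L\|\Delta_{k+1}\|^2+8L\|\Delta_k\|^2$, $\ \frac14\|\Delta_k\|^2+\frac14\|\mathsf u\|^2$, and $8\gamma_k^2\|\mathsf n_k\|^2+\frac18\|\mathsf u\|^2$, respectively. The last term has zero conditional mean. □

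**Corollary 3.4** *Suppose in addition that $L\le1/100$. Let $\mathsf p_k\equiv\mathsf x^\star$ and $U_k=P_k+\frac12\|\Delta_k\|^2+2\gamma_{k-1}D(\mathsf x_k)$. Then $U_k\ge\frac34\|\mathsf x_k-\mathsf x^\star\|^2$, and*
$$\gamma_k^2\mathsf E_k\|\mathsf n_k\|^2\le R_k+6L\gamma_k^2D(\bar{\mathsf x}_{s(k)}),\tag{3.2}$$
$$\mathsf E_kU_{k+1}\le U_k-R_k+48L\gamma_k^2D(\bar{\mathsf x}_{s(k)}).\tag{3.3}$$

*Proof.* Each $\mathsf B_k$ is the $L$-Lipschitz gradient of a convex function, and these functions have mean $H$. Thus (2.1) gives $\mathsf E_k\|\mathsf B_k\mathsf x-\mathsf B_k\mathsf x^\star\|^2\le2LD(\mathsf x)$. Split $\mathsf B_k\mathsf y_k-\mathsf B_k\bar{\mathsf x}_{s(k)}$ at $\mathsf x_k$ and $\mathsf x^\star$, and use $\gamma_k^2\le2\gamma_{k-1}$. This gives
$$\gamma_k^2\mathsf E_k\|\mathsf n_k\|^2\le12L^2\|\Delta_k\|^2+12L\gamma_{k-1}D(\mathsf x_k)+6L\gamma_k^2D(\bar{\mathsf x}_{s(k)}),$$
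which implies (3.2). Inserting this bound in (3.1) gives (3.3), because $2L\le\frac18$, $\ 8L+96L^2\le\frac18$ and $96L\le1$. □

The next estimate controls individual iterates, and will replace Jensen's inequality. Put $V_k=\sum_{l<k}\gamma_l^2$, and partition $\mathbb N$ into the finite intervals $I_j=\{k: jm\le V_k<(j+1)m\}$.

**Lemma 3.5** *Under the hypotheses of Corollary 3.4, let $j\ge4$ and*
$$\Sigma_j=\sum_{l\in I_{j-4}\cup\dots\cup I_j}\mathsf E\big[R_l+\gamma_l^2\|\mathsf n_l\|^2\big].$$
*Then $\mathsf ED(\mathsf x_k)\le C(m^{-1/2}+L)\Sigma_j$ for every $k\in I_j$.*

*Proof.* Let $k_0=\min I_{j-4}$, and let $k_1<k$ be the largest index such that $\sum_{l=k_1}^{k-1}\gamma_l\ge\sqrt m$. This sum is at most $2\sqrt m$, and therefore $V_{k_1}-V_{k_0}\ge m$.

Apply Lemma 3.3 with $\mathsf p_{k_0}=\mathsf x_{k_0}$, so that $P_{k_0}=0$. Summing (3.1), and using $\mathsf p_{l+1}-\mathsf p_l=\Delta_{l+1}-(\mathsf d_{l+1}-\mathsf d_l)$, we obtain
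$$\max_{k_0\le l\le k}\mathsf E\|\mathsf d_l\|^2+\sum_{l=k_0}^{k-1}\mathsf E\|\mathsf p_{l+1}-\mathsf p_l\|^2\le C\Sigma_j.$$
Since $(\mathsf p_l-\mathsf p_{l+1})/\gamma_l\in\mathsf A\mathsf p_{l+1}$, monotonicity shows that $\|\mathsf p_{l+1}-\mathsf p_l\|/\gamma_l$ is nonincreasing, as in [6]. Its second moment at $l=k_1$ is thus at most $C\Sigma_j/m$. For $k_1<l\le k$, it follows that $\mathsf E\|\mathsf p_k-\mathsf p_l\|^2\le C\Sigma_j$, and hence $\mathsf E\|\mathsf x_k-\mathsf x_l\|^2\le C\Sigma_j$.

Finally, $\sum_{l=k_1+1}^k\gamma_{l-1}\mathsf ED(\mathsf x_l)\le\Sigma_j$, so one of these indices has $\mathsf ED(\mathsf x_l)\le\Sigma_j/\sqrt m$. Apply (2.3). □

**Theorem 3.6** *There is an absolute constant $c_0>0$ with the following property. If Assumptions 1.2 and 3.2 hold and $\gamma L\le c_0\max\{1/\rho,m^{-1/2}\}$, then $(\mathsf x_k)$ and $(\bar{\mathsf x}_s)$ converge weakly a.s. to the same random point of $\mathcal S$.*

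*Proof.* Take $c_0\le1/100$, and set
$$X_N=\sum_{k<N}\mathsf ER_k,\qquad Y_N=\sum_{k<N}\gamma_k^2\mathsf ED(\bar{\mathsf x}_{s(k)}).$$
These are finite, since each iterate takes finitely many values. By (3.3), $X_N\le U_0+48LY_N$. We show that $(Y_N)$ is bounded.

Suppose first that $L\le c_0/\rho$. Jensen's inequality and Assumption 3.2(ii) give $T_{s+1}D(\bar{\mathsf x}_{s+1})\le\rho\sum_{s(k)=s}R_{k+1}$. For multiples $N$ of $m$, we get $Y_N\le T_0D(\mathsf x_0)+\rho X_N$. Since $48L\rho<1$, the claim follows.

Suppose next that $L\le c_0m^{-1/2}$. Let $\Phi_j=\max_{k\in I_j}\mathsf ED(\mathsf x_k)$. The snapshot used at an iteration $k\in I_j$ is a convex combination of iterates with indices in $I_{j-2}\cup I_{j-1}\cup I_j$ (intervals with negative index are empty). Moreover, $\sum_{k\in I_j}\gamma_k^2\le2m$. For $N=\min I_{J+1}$, Lemma 3.5 and (3.2) therefore give
$$Y_N\le6m\sum_{j\le J}\Phi_j\le6m\sum_{j<4}\Phi_j+C\sqrt m\,(X_N+LY_N)\le6m\sum_{j<4}\Phi_j+C\sqrt m\,U_0+Cc_0Y_N.$$
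The claim follows if $c_0$ is small enough.

In both cases $(X_N)$ is bounded as well. Since $\inf_k\gamma_k>0$, we deduce with (3.2) that $\Delta_k$, $D(\mathsf x_k)$ and $\mathsf n_k$ tend to zero a.s. By Lemma 2.1, $(U_k)$ converges a.s., and hence so does $(\|\mathsf x_k-\mathsf x^\star\|)$. The vector
$$-\Delta_{k+1}/\gamma_k-\mathsf n_k+(\nabla H+S)\mathsf x_{k+1}-(\nabla H+S)\mathsf y_k$$
belongs to $\mathsf A\mathsf x_{k+1}$ and tends strongly to zero a.s. By maximal monotonicity, all weak cluster points lie in $\mathcal S$. Lemma 2.2 applies. The snapshots are convex combinations of late iterates, so they have the same weak limit. □

### 3.3 Divergence results

**Theorem 3.7** *There is an absolute constant $C_0$ with the following property. Let $\gamma>0$, and suppose that $\tau=\max\{1/\rho,m^{-1/2}\}\le1/C_0$. Consider either of the following choices.*

*(A) The stepsizes are those of Example 1.3, and $w_k=\gamma_k/T_{s(k)}$.*

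*(B) The stepsizes equal $\gamma$, the snapshot is the uniform average of the last $b$ iterates of the epoch, and $\rho=m/b$.*

*Then there are an infinite-dimensional instance of Problem 1.1 with a unique saddle point, $\ell=0$, uniform sampling and*
$$\gamma L\le C_0\tau,\qquad\gamma\|K\|\le m^{-1/2},$$
*and a starting point, such that $\sup_s\|\bar{\mathsf x}_s\|=+\infty$ a.s. Assumptions 1.2 and 3.2 hold. In case (A), so do all hypotheses of [9, Theorem 3.8] other than (1.1).*

The example is a chain of stages. In each stage, the coupling carries a narrow pulse through the region where the $h_i$ are active, just when a snapshot is formed. During the next epoch, this snapshot generates noise with much more energy than the pulse.

The coupling rotates the noise, which thus records how long ago each index was drawn. Each pulse also carries a label that records when the indices of the preceding stage were drawn. Together, these two records determine the current time. This allows fixed convex functions $f$ and $g^\star$ to build the next pulse, twice as large and correctly timed.

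Let $\delta>0$ be a sufficiently small absolute constant, and put $C_0=\delta^{-5}$. **The constants $c$, $C$ and $O(\cdot)$ do not depend on $\delta$.** Set
$$\lambda=\frac1m,\quad\omega=\sqrt{\frac\delta m},\quad\beta=\frac{\tau m}\delta,\quad\varepsilon=\frac\tau{\delta^4},\quad\sigma^2=\frac\delta{\varepsilon\beta},\quad\Gamma^2=m\varepsilon^2\sigma^2=\delta^{-2}.$$
Then $m\ge\delta^{-10}$, $\ 1/\omega\le\beta\le\delta^4m$, $\ \varepsilon\le\delta$ and $\sigma\le1$. We write $d(t)=\min\{1,\omega|t|\}$.

Extend the stepsizes and weights to $\mathbb Z$ with period $5m$. Then $\gamma_k=1$ outside $[-m,0[\,+\,5m\mathbb Z$. Define times by $t_0=0$ and $t_{k+1}=t_k+\gamma_k$. For any sequence $(\zeta_k)$, write
$$\tilde\zeta_k=\zeta_k+\theta_k(\zeta_k-\zeta_{k-1}),\qquad\bar\zeta_s=\sum_{s(k)=s-1}w_k\zeta_{k+1}.$$
We identify $(x,v)$ with $x+\mathrm iv$. The letter $\mathsf P$ denotes either $\operatorname{Re}$ or $\operatorname{Im}$.

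#### 3.3.1 Linear responses

For $K=\nu\in[0,\omega]$ and $f=g^\star=\frac\lambda2|\cdot|^2$, the iteration with an input $p_k$ reads
$$(1+\lambda\gamma_k)\zeta_{k+1}=\zeta_k+\mathrm i\nu\gamma_k\tilde\zeta_k+p_k.\tag{3.4}$$
Let $G_{k,l}(\nu)$ be the solution that vanishes for $k\le l$ and whose only nonzero input is $p_l=1$.

**Lemma 3.8** *There is a solution $(Z_k(\nu))_{k\ge-4m}$ of (3.4) with zero input, continuous in $\nu$, such that $Z_0=1$ and*
$$Z_{k'}/Z_k=\exp\big((\mathrm i\nu-\lambda+O(\delta\lambda))(t_{k'}-t_k)\big).\tag{3.5}$$
*For $l\ge-4m$, we have*
$$G_{k,l}=(1+O(\lambda))Z_k/Z_l\qquad(k\ge l+2),\tag{3.6}$$
$$|G_{k,l}-e^{(\mathrm i\nu-\lambda)(t_k-t_l)}|\le C\delta e^{-\lambda(t_k-t_l)/2}\qquad(k>l).\tag{3.7}$$
*In particular, $|G_{k,l}|\le2$.*

*Proof.* For zero input, put $\eta_k=1-\zeta_{k-1}/\zeta_k$. Then $\zeta_{k+1}/\zeta_k=\Psi_k(\eta_k)$ and $\eta_{k+1}=1-1/\Psi_k(\eta_k)$, where
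$$\Psi_k(\eta)=\frac{1+\mathrm i\nu(\gamma_k+\gamma_{k-1}\eta)}{1+\lambda\gamma_k}.$$
On the closed unit disc, $\Psi_k$ is $\omega$-Lipschitz and $|\Psi_k-1|\le3\omega$. Hence $1-1/\Psi_k$ is $2\omega$-Lipschitz and takes values in the disc of radius $4\omega$. On the smaller disc, $\log\Psi_k=\gamma_k(\mathrm i\nu-\lambda+O(\omega^2))$, because $\gamma_{k-1}\le2\gamma_k$. Since $\omega^2=\delta\lambda$, starting from $\eta_{-4m}=0$ and normalizing gives (3.5).

For $G_{\cdot,l}$, we have $G_{l+1,l}=(1+\lambda\gamma_l)^{-1}$ and $\eta_{l+1}=1$. Thus
$$G_{l+2,l}=\exp\big(\mathrm i\nu(\gamma_l+\gamma_{l+1})+O(\lambda)\big)=(1+O(\lambda))Z_{l+2}/Z_l.$$
For $k\ge l+2$, the values of $\eta_k$ for $G_{\cdot,l}$ and for $Z$ differ by at most $8\omega(2\omega)^{k-l-2}$. The products of the remaining multipliers therefore differ by a factor $1+O(\omega^2)$. This proves (3.6). Estimate (3.7) follows from (3.5) and (3.6), and is immediate for $k=l+1$. □

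#### 3.3.2 One stage

For $\pi\in L^2([0,1];\mathbb C^2)$, let $\Lambda\pi$ be the real part of the integral of its first coordinate. Let $\vartheta(t)=\operatorname{sign}(t)\max\{|t|-\frac12,0\}$. Let $\phi_k$ be $0$ for $k\le-3m$, $1$ for $k\ge-2m$, and affine in between. Define the *pulse* by $\pi_k=0$ for $k\le-3m$ and, recursively for larger $k$,
$$\pi_k(u)=\phi_kZ_k(u/\beta)\,(1,\mathrm i)-\varepsilon\sigma^2\sum_{l<k}\gamma_l\,\vartheta(\Lambda\tilde\pi_l)\,G_{k,l}(u/\beta)\,(1,0).\tag{3.8}$$
Put $\mathcal P=\{k:|t_k|\le200\beta\}$. In both cases (A) and (B), $\mathcal P\subset[-3m/2,m/8]$.

**Lemma 3.9**

*(i) The numbers $|\Lambda\pi_k|$ and $|\Lambda\tilde\pi_k|$ are at most $3/2$ for all $k$, and at most $1/4$ for $k\notin\mathcal P$.*

*(ii) We have $3/4\le\Lambda\bar\pi_0\le3/2$, and $|\Lambda\bar\pi_s|\le1/3$ for $s\ne0$.*

*(iii) We have $\|\pi_k\|\le C$ and $\pi_k\to0$. For $0\le k\le m$, we have $\|\operatorname{Re}\pi_k\|\ge c$.*

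*Proof.* Suppose that (i) holds at all indices below $k$. Then only indices $l\in\mathcal P$ contribute to (3.8), and $|\vartheta|\le1$ there. Since $\sum_{l\in\mathcal P}\gamma_l\le400\beta+1$, the second term of (3.8) is $O(\varepsilon\sigma^2\beta)=O(\delta)$, both at $k$ and at $k-1$. By (3.5), both $\Lambda\pi_k$ and $\Lambda\tilde\pi_k$ are therefore of the form
$$\phi_ke^{-\lambda t_k}\operatorname{sinc}(t_k/\beta)+O(\delta),\qquad\operatorname{sinc}t=(\sin t)/t.$$
The main term has modulus at most $1+O(\delta)$ on $\mathcal P$, and at most $e^3/200$ elsewhere. This proves (i) by induction.

The average $\bar\pi_0$ involves only times in $[-\beta,0]$, where the main term is at least $\sin1>3/4$. Every other average gives total weight $O(\beta/m)=O(\delta)$ to $\mathcal P$. This proves (ii). Claim (iii) follows from (3.8) and Lemma 3.8. □

Put $\bar c=\vartheta(\Lambda\bar\pi_0)\in[1/4,1]$ and
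$$c_l=\gamma_l\big(\bar c\,\mathbf 1_{\{0\le l<m\}}-\vartheta(\Lambda\tilde\pi_l)\big).$$
Then $|c_l|\le2$. Moreover, $c_l=0$ outside $[-2m,m[$, and $c_l=\bar c$ for $m/8<l<m$.

An *arrangement* is a list $\iota=(i_l)_{-2m\le l<m}$ of distinct indices in $\{1,\dots,n\}$. Let $(\mathbf e_i)$ be the standard basis of $\mathbb R^n$. The *noise* and the *label* of $\iota$ are
$$W_k(\iota)(u)=\varepsilon\sigma\sum_lc_lG_{k,l}(\omega u)\,\mathbf e_{i_l}\in\mathbb C^n,\qquad z(\iota)=\sum_l\chi_l\,\mathbf e_{i_l}\otimes\psi_l\in\mathcal Z=\mathbb R^n\otimes L^2(\mathbb R).$$
Here $u\in[0,1]$. The $\psi_l$ are translates of a Gaussian, with $\langle\psi_l\mid\psi_{l'}\rangle=e^{-\omega^2(l-l')^2}$. The coefficients $\chi_l$ are proportional to $\max\{m/4-|l-m/2|,0\}$, with $\sum_l\chi_l^2=1$. Labels are real unit vectors with nonnegative inner products.

The next lemma is the central estimate. Given the noise, the time and the label control each other.

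**Lemma 3.10** *Let $\iota,\iota'$ be arrangements, let $k\in\,]2m,3m+1]\,\cup\,]7m,8m+1]$, and let $k'\in\mathbb Z$. Put $z=z(\iota)$, $z'=z(\iota')$ and $E=\|\mathsf P(W_k(\iota)-W_{k'}(\iota'))\|/\Gamma$. Then $\|\mathsf PW_k(\iota)\|\ge c\Gamma$, and*
$$d(k-k')^2\le C\big(E^2+\|z-z'\|^2\big),\tag{3.9}$$
$$\|z-z'\|^2\le C\delta^{-1}\big(E^2+d(k-k')^2\big).\tag{3.10}$$

*Proof.* Let $\mathsf c_\alpha(u)=e^{\mathrm i\omega\alpha u}$. For $\alpha\ge m$ and $\alpha'\ge0$, we have
$$\langle\mathsf P\mathsf c_\alpha\mid\mathsf P\mathsf c_{\alpha'}\rangle=\tfrac12\operatorname{sinc}(\omega(\alpha-\alpha'))+O(\delta),\qquad\|\mathsf P(\mathsf c_\alpha-\mathsf c_{\alpha'})\|\ge c\,d(\alpha-\alpha').\tag{3.11}$$
The first formula follows by integration. For the second, $|\mathsf P(\mathsf c_\alpha-\mathsf c_{\alpha'})(u)|$ is the product of $2|\sin(\omega(\alpha-\alpha')u/2)|$ and the modulus of a sine or cosine of $\omega(\alpha+\alpha')u/2$. These two factors are at least $c\,d(\alpha-\alpha')$ and $c$, respectively, each outside a set of measure $1/4$.

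Let $J=\mathbb Z\cap[m/4,3m/4]$. For $l\in J$, let $l'$ be the position of $i_l$ in $\iota'$. If it does not occur, put $l'=\infty$, $c_{l'}=\chi_{l'}=0$ and $d(l-l')=1$. Set
$$E_l=\big\|\mathsf P\big(c_lG_{k,l}(\omega\,\cdot)-c_{l'}G_{k',l'}(\omega\,\cdot)\big)\big\|,\qquad\text{so that}\qquad\frac1m\sum_{l\in J}E_l^2\le E^2.$$
The age $\alpha=t_k-t_l$ lies in $[m,9m]$. By (3.7) and (3.11), $\|\mathsf Pc_lG_{k,l}(\omega\,\cdot)\|\ge c$. This proves the first assertion. We claim that
$$d(k-k')\le C\big(E_l+d(l-l')\big),\qquad d(l-l')\le C\big(E_l+d(k-k')\big).\tag{3.12}$$

If $k'\le l'$, then $E_l\ge c$ and we are done. Otherwise, put $\alpha'=t_{k'}-t_{l'}$ and $N=\max\{|k-k'|,|l-l'|\}$. We may assume that $N\ge1$, and that the smaller of $d(k-k')$ and $d(l-l')$ is at most $d(N)/2$. The smaller index difference is then at most $\min\{N/2,1/(2\omega)\}$. It suffices to show that $E_l\ge c\,d(N)$. Note that all stepsizes within distance $m/5$ of $k$ or of $l$ equal one.

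*Case $N\le\delta m$.* Here $c_{l'}=c_l=\bar c$ and $N/2\le|\alpha-\alpha'|\le2N$. By (3.5) and (3.6),
$$G_{k',l'}(\nu)=G_{k,l}(\nu)\,e^{\mathrm i\nu(\alpha'-\alpha)}\big(1+O(N/m)\big).$$
We also have $N/m\le\delta\,d(N)$. With (3.7), this gives
$$G_{k,l}(\omega\,\cdot)-G_{k',l'}(\omega\,\cdot)=e^{-\lambda\alpha}(\mathsf c_\alpha-\mathsf c_{\alpha'})+O(\delta\,d(N)).$$
The second estimate in (3.11) now yields $E_l\ge c\,d(N)$.

*Case $N>\delta m$.* Here $|\alpha-\alpha'|\ge\delta m/2$, so $\langle\mathsf P\mathsf c_\alpha\mid\mathsf P\mathsf c_{\alpha'}\rangle=O(\delta)$. Pair the vector defining $E_l$ with $\mathsf P\mathsf c_\alpha$ and use (3.7). This gives $E_l\ge\bar ce^{-9}/2-O(\delta)\ge c$, and (3.12) is proved.

On $J_0=\{l:|l-m/2|\le m/8\}$, we have $\chi_l^2\ge c/m$. Therefore
$$\|z-z'\|^2\ge\sum_{l\in J_0}\chi_l^2\big(1-e^{-2\omega^2(l-l')^2}\big)\ge\frac cm\sum_{l\in J_0}d(l-l')^2.$$
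Averaging the square of the first inequality in (3.12) over $J_0$ proves (3.9).

Finally, $\chi_l\le Cm^{-1/2}$ and $|\chi_l-\chi_{l'}|\le Cm^{-1/2}\min\{1,|l-l'|/m\}$. For every integer $j$, we have $\min\{1,|j|/m\}\le\delta^{-1}d(j)^2$. Hence
$$\tfrac12\|z-z'\|^2=\sum_{l\in J}\chi_l\big(\chi_l-\chi_{l'}e^{-\omega^2(l-l')^2}\big)\le\frac C{\delta m}\sum_{l\in J}d(l-l')^2.$$
The second inequality in (3.12) now proves (3.10). □

#### 3.3.3 Proof of Theorem 3.7

**Step 1: the coupling and the smooth terms.** The space of one stage is
$$\mathcal X=\big(L^2([0,1];\mathbb R^2)\oplus L^2([0,1];\mathbb R^n)\big)\otimes\mathcal Z.$$
For $j\ge10$, put $N_j=\lceil5\log_2j\rceil\le2j$. *Block* $j$ is the space $\mathbb R\oplus\mathcal X^{N_j+1}$. We call its scalar coordinate the *timer*, and number its stages $r=0,\dots,N_j$. Set
$$k_{j,r}=5m(j^2+r),\qquad\kappa_j=1/k_{j,1},\qquad a_{j,r}=2^r\kappa_j^{3/2}/(j\Gamma).$$
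Let $\mathcal H=\mathcal G$ be the Hilbert sum of the blocks.

The operator $K$ vanishes on the timers. On each stage, it multiplies the first summand by $u/\beta$ and the second by $\omega u$. Thus $K=K^*$ and $\|K\|=\omega$.

Define $M_i\colon\mathcal X\to\mathcal Z$ by $M_i((\pi,W)\otimes z)=\big(\sigma\Lambda\pi+\int_0^1W_i\big)z$, so that $\|M_i\|^2=1+\sigma^2$. Writing $x^{j,r}$ for the stage components of $x$, put
$$h_i(x)=\frac\varepsilon2\sum_{j,r}\max\big\{\|M_ix^{j,r}\|-\sigma a_{j,r}/2,\,0\big\}^2,\qquad\ell_1=\dots=\ell_{n'}=0.$$
Each $h_i$ is a multiple of a squared distance to a closed convex set, composed with a linear map. It is convex, and under uniform sampling $L=\varepsilon(1+\sigma^2)\le2\delta^{-4}\tau\le C_0\tau$.

Start with both timers of block $j$ equal to $1/j$, and all other coordinates zero. The functions $f$ and $g^\star$ will be sums over blocks. Given the sampled indices, the blocks then evolve separately.

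**Step 2: the prescribed trajectories.** Fix a block and omit $j$ from the notation. On this block, let
$$Q=\tfrac\kappa2|\text{timer}|^2+\tfrac\lambda2\|\text{stages}\|^2.$$
Call an index sequence *good* if $\iota^r=(i_{k_r+l})_{-2m\le l<m}$ is an arrangement for every stage $r$. Let $z_0$ be a fixed unit vector of $\mathcal Z$, and let $z_r=z(\iota^{r-1})$ for $r\ge1$.

For a good sequence, define $\zeta_k$ as follows. Its timer is $(1+\mathrm i)\xi_k$, where $\xi_{-1}=\xi_0=1/j$ and $\xi_{k+1}=\xi_k/(1+\kappa\gamma_k)$. Its stage $r$ is
$$a_r\big(\pi_{k-k_r},\,W_{k-k_r}(\iota^r)\big)\otimes z_r.$$
Let $\mathsf g_k$ be the estimator of Algorithm 3.1 evaluated along this trajectory. Define the *residual* $\varrho_{k+1}$ by
$$\zeta_{k+1}+\gamma_k\big(\nabla Q(\zeta_{k+1})+\varrho_{k+1}\big)=\zeta_k-\gamma_k\mathsf g_k+\mathrm i\gamma_kK\tilde\zeta_k,\tag{3.13}$$
where $\nabla Q$ acts on the real and imaginary parts separately.

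**Step 3: computation of the residual.** The residual vanishes on the timer. On stage $r$, we count time from $k_r$ and omit the factors $a_r$ and $z_r$. A point with $M_ix=\sigma t$ has gradient $\varepsilon\sigma\vartheta(t)\,(\sigma(1,0),\mathbf e_i)$.

Each coordinate of $W_k$ is bounded by $4\varepsilon\sigma$, and each coordinate of $\tilde W_k$ by $20\varepsilon\sigma$. Lemma 3.9 then gives the following facts.

- For $-2m\le k<m$, the coordinate $i_k$ of $\tilde W_k$ is zero, because the indices are distinct. The sampled gradient at the extrapolated point is $\varepsilon\sigma\vartheta(\Lambda\tilde\pi_k)(\sigma(1,0),\mathbf e_{i_k})$.
- For all other $k$, this sampled gradient is zero, and so is $\vartheta(\Lambda\tilde\pi_k)$.
- At every snapshot except the one formed at time $0$, all component gradients are zero.
- At the snapshot formed at time $0$, the gradient of $h_i$ is $\varepsilon\sigma\bar c\,(\sigma(1,0),\mathbf e_i)$ unless $i\in\{i_l:-2m\le l<0\}$. In particular, this formula holds for every index drawn in the next epoch.

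The full gradient at this snapshot is thus $(\varepsilon\sigma^2\bar c\,(1,0),0)$ plus a real remainder of norm $O(n^{-1/2}+m/n)$. Apart from this remainder,
$$-\gamma_k\mathsf g_k=\big(-\varepsilon\sigma^2\gamma_k\vartheta(\Lambda\tilde\pi_k)(1,0),\ \varepsilon\sigma c_k\mathbf e_{i_k}\big).$$
These are exactly the inputs that generate $W_k$ and the second term of (3.8) through (3.4). Hence the residual on stage $r$ is nonzero in only two situations.

(a) For $-3m<k\le-2m+1$, it lies in the pulse coordinate and is caused by the ramp $\phi$:
$$\varrho_k=\big[-(1+\lambda)(\phi_k-\phi_{k-1})Z_k+\mathrm i(u/\beta)(\phi_{k-1}-\phi_{k-2})Z_{k-2}\big](1,\mathrm i).\tag{3.14}$$
Here $Z$ is evaluated at $u/\beta$.

(b) For $0<k\le m$, it is real and has norm $O(n^{-1/2}+m/n)$.

Over all stages of the block, these time intervals are disjoint.

**Step 4: the interpolation inequality.** Let $\zeta$ be a prescribed point at time $k$, with residual $\varrho$. Let $\zeta'$ be a prescribed point at any time $k'$, for any good sequence. We show that, if $n$ is large enough,
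$$\langle\mathsf P\varrho\mid\mathsf P(\zeta'-\zeta)\rangle\le\tfrac12Q(\mathsf P(\zeta'-\zeta)).\tag{3.15}$$
We may assume that $\varrho$ is nonzero on some stage $r$. We again count time from $k_r$.

*Situation (a).* With $\varrho_k$ as in (3.14), the left side of (3.15) equals
$$a_r^2\Big(\langle\mathsf P\varrho_k\mid\mathsf P(\pi_{k'}-\pi_k)\rangle-\tfrac12\|z_r-z'_r\|^2\langle\mathsf P\varrho_k\mid\mathsf P\pi_{k'}\rangle\Big).$$
Both inner products are $O(\lambda)$. We improve this bound for the first one when $p=|k-k'|<1/\omega$. In that case $\pi_{k'}=\phi_{k'}Z_{k'}(1,\mathrm i)$, and (3.5) gives
$$\|\pi_{k'}-\pi_k\|\le C\omega p,\qquad|\operatorname{Re}\langle Z_k\mid\phi_{k'}Z_{k'}-\phi_kZ_k\rangle|\le C(\omega^2p^2+\lambda p).$$
For either choice of $\mathsf P$, the map $Z\mapsto\mathsf P(Z\cdot(1,\mathrm i))$ is a real-linear isometry. The second term of (3.14) is $O(\omega\lambda)$. The first inner product is therefore $O(\lambda(\omega^2p^2+\lambda p))$. Since $p$ is an integer, $\lambda p\le\delta^{-1}\omega^2p^2$. For all $k'$, we conclude that
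$$\langle\mathsf P\varrho\mid\mathsf P(\zeta'-\zeta)\rangle\le C\lambda a_r^2\big(\delta^{-1}d(k-k')^2+\|z_r-z'_r\|^2\big).\tag{3.16}$$

Put $\Theta=Q(\mathsf P(\zeta'-\zeta))/(\lambda a_r^2\Gamma^2)$. For unit vectors $z,z'$ with $\varsigma=\langle z\mid z'\rangle\ge0$, and any real vectors $X,X'$, we have
$$\begin{aligned}\|X\otimes z-X'\otimes z'\|^2&=\varsigma\|X-X'\|^2+(1-\varsigma)(\|X\|^2+\|X'\|^2)\\&\ge\tfrac12\max\big\{\|X-X'\|^2,\ \|X\|^2\|z-z'\|^2\big\}.\end{aligned}$$
Apply this to the noise coordinate of each existing stage $q\in\{r-1,r-2\}$. The times of these stages are $k+5m$ and $k+10m$, so Lemma 3.10 applies to both. If $E^{(q)}$ denotes its quantity $E$ for stage $q$, we obtain
$$(E^{(q)})^2+\|z_q-z'_q\|^2\le C\Theta.\tag{3.17}$$

If $r\ge2$, apply (3.9) to the arrangements of stage $r-2$, whose labels are $z_{r-1}$ and $z'_{r-1}$. With (3.17), this gives $d(k-k')^2\le C\Theta$. If $r\le1$ and $k'\ne k$, the two timers differ by at least $\kappa/(ej)$. Then $Q(\mathsf P(\zeta'-\zeta))\ge c\kappa^3/j^2\ge ca_r^2\Gamma^2$, and the same bound on $d(k-k')^2$ holds.

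If $r\ge1$, apply (3.10) to the arrangements of stage $r-1$. This gives $\|z_r-z'_r\|^2\le C\delta^{-1}\Theta$, which is trivially true for $r=0$. The right side of (3.16) is therefore at most
$$C\delta^{-1}\Gamma^{-2}Q(\mathsf P(\zeta'-\zeta))=C\delta\,Q(\mathsf P(\zeta'-\zeta)).$$
This proves (3.15) in situation (a).

*Situation (b).* Only $\mathsf P=\operatorname{Re}$ matters. Let $a_rY$ be the distance between the stage-$r$ components of $\operatorname{Re}\zeta$ and $\operatorname{Re}\zeta'$. The number $Y$ is determined by $k$, $k'$ and the pattern of coincidences between the arrangements of stages $r$ and $r-1$. For given $k$ and $k'$, it belongs to a finite set that is independent of $n$, $j$ and $r$.

By Lemma 3.9(iii) and (3.7), $Y\ge c$ when $k'\le-3m$ and when $k'$ is large, uniformly over all patterns. Thus every nonzero value of $Y$ is at least some $\eta>0$ that is independent of $n$, $j$ and $r$. The left side of (3.15) is at most $C(n^{-1/2}+m/n)\eta^{-1}a_r^2Y^2$. For large $n$, this is at most $\lambda a_r^2Y^2/4$, which proves (3.15).

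**Step 5: conclusion.** Fix $n$ so large that (3.15) holds for all blocks and $9m^2/(2n)\le1-2^{-1/5}$. Each prescribed trajectory tends to zero, so (3.15) also holds with $\zeta'=0$. Apply Lemma 2.3 to the real parts and to the imaginary parts of all pairs $(\zeta_k,\varrho_k)$ with $k\ge1$, together with $(0,0)$. This gives functions $f_j$ and $g_j^\star$ on block $j$.

Put $f=\sum_jf_j$ and $g^\star=\sum_jg_j^\star$. These functions are nonnegative, lower semicontinuous, strictly convex, and zero at the origin. Since $\nabla h(0)=0$, the origin is the unique saddle point. By (3.13) and induction on $k$, block $j$ of Algorithm 3.1 follows the prescribed trajectory whenever the index sequence is good for that block.

The events "the sequence is good for block $j$" involve disjoint sets of iterations, so they are independent. A window of $3m$ draws contains a repetition with probability at most $9m^2/(2n)$. The $j$th event therefore has probability at least $2^{-(N_j+1)/5}\ge c/j$. By the second Borel–Cantelli lemma, infinitely many of these events occur a.s.

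On the $j$th event, Lemma 3.9(ii) shows that the snapshot formed at time $k_{j,N_j}$ has norm at least
$$\tfrac34a_{j,N_j}\ge c\,\delta\,m^{-3/2}j.$$
Hence the snapshots are a.s. unbounded.

Assumption 3.2 holds by construction. In case (A), the other hypotheses of [9, Theorem 3.8] are its conditions (3.18), (3.20) and (3.21). The first two hold, with their constants $\theta$ and $c$ equal to $2$, because $\theta_k\in[1/2,2]$ and the stepsize does not change between epochs. The third becomes $4\|K\|+9L+24L^2<1$ and $28L<1$. It holds because $\|K\|\le\delta$ and $L\le2\delta$. □

**Remark 3.11**

(i) If $\tau>1/C_0$, divergence with $\gamma L\le C_0\tau$ is elementary. Take $\gamma_k=1$ and $h_i(x)=x^2/2$ on a coordinate that is not coupled to the dual variable. Then $x_{k+1}=-x_k+x_{k-1}$, which is unbounded for $x_{-1}=x_0\neq0$. The threshold therefore has order (1.2) for all $m$ and $\rho$.

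(ii) The lower bound is a worst-case statement over schedules and problems. It does not say that every schedule violating (1.1) can fail. We have not optimized $c_0$ and $C_0$.

#### 3.3.4 Particular case: finite-dimensional, strongly convex-concave problems

**Corollary 3.12** *Choose the parameters as in Theorem 3.7, and let $M>0$ and $\eta\in\,]0,1[$. There are a finite-dimensional instance with $f$ and $g^\star$ strongly convex and the same bounds on $L$ and $\|K\|$, and a starting point $\mathsf x_0\ne\mathsf x^\star$, such that*
$$\mathsf{Prob}\Big(\sup_s\|\bar{\mathsf x}_s-\mathsf x^\star\|\ge M\|\mathsf x_0-\mathsf x^\star\|\Big)\ge1-\eta.$$
*The instance depends on $M$ and $\eta$.*

*Proof.* Keep a single block $j$, with $j$ large. Take $n$ so large that the sequence is good with probability at least $1-\eta$. On this block, $f$ and $g^\star$ are strongly convex. Consider the span of the real and imaginary parts of the finitely many prescribed points with $k\le k_{j,N_j}$. Restrict all functions to this subspace, and compress $K$ to it. Projecting (3.13) shows that the trajectories are unchanged up to time $k_{j,N_j}$. The initial distance is $\sqrt2/j$, and Step 5 gives a snapshot of norm at least $c\delta m^{-3/2}j$. □

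#### 3.3.5 Related methods

The closest earlier result is [9, Theorem 3.8], which covers the weights $\gamma_k/T_{s(k)}$ with $\rho=1$ and gives no lower bound. The order $1/\rho$ in Theorem 3.6 is a direct extension of its argument. The additions here are the order $m^{-1/2}$ for arbitrary snapshot weights and variable stepsizes, and the matching counterexamples.

For finite sums of Lipschitz operators with a monotone mean, the method of [2] refreshes the snapshot with probability $p$ and uses stepsizes of order $p/L$. The methods of [1] reach $\sqrt p/L$ by pulling each iterate towards the snapshot. These works sample the whole forward operator, so their results are not directly comparable with ours. Theorem 3.7 shows that a restriction of order $m^{-1/2}$ can be necessary even when only convex gradients are sampled and the coupling is evaluated exactly.

The sharp stepsize constant for deterministic reflected splittings on general monotone inclusions is determined in [12]. The instability found here has a different origin, since it occurs with $\gamma\|K\|$ and $\gamma L$ arbitrarily small. With exact gradients, $\mathsf n_k=0$ and the snapshots play no role, so Lemma 3.3 and the end of the proof of Theorem 3.6 give weak convergence for the same problem and the same stepsizes.
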